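# Nonlinear Autoencoders Under MSE Loss: Reaching the Water-Filling Limit on the Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer nonlinear autoencoders are a basic model of learned compression. For isotropic Gaussian data at rates up to one, Shevchenko, Kögler, Hassani and Mondelli proved that gradient methods attain the optimal mean squared error (MSE). For correlated data, they derived a water-filling formula under the assumption of tied weights. Both that assumption and the success of gradient methods were supported by simulation. We address the two questions with the *central path* method, which Han, Papyan and Donoho introduced to study Neural Collapse. (I) We show that the water-filling formula bounds the loss of every autoencoder, tied or not. (II) For every rate and every covariance with eigenvalues in a fixed finite set, we prove that projected gradient descent from a Gaussian initialization comes within $\varepsilon$ of this bound. It uses no added noise, and its step size and number of steps are independent of the dimension. (III) With arbitrarily small periodic perturbations, the same holds for every spectrum bounded away from zero and infinity.

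## 1 Introduction

An autoencoder compresses a vector into a code and then reconstructs it. We consider a source $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$, and a code of length $n$. Put $z=\Sigma^{-1/2}x$. An encoder $B\in\mathbb R^{n\times d}$ with unit rows and a decoder $A\in\mathbb R^{d\times n}$ incur the loss

$$\mathcal L(A,B)=\tfrac1d\,\mathbb E\,\|x-A\varphi(Bz)\|_2^2 .$$

The activation $\varphi$ acts entrywise. It is odd, nonlinear and square-integrable under the Gaussian measure, and its coefficients $\hat\varphi_k$ in the orthonormal Hermite basis satisfy $\hat\varphi_1\ne0$. The decoder absorbs scalings, so we take $\hat\varphi_1=1$ and define

$$g(s)=\sum_{k\ge3}\hat\varphi_k^2s^k,\qquad \alpha=g(1)>0 .$$

The main example is the sign function, with $\alpha=\pi/2-1$. The code then consists of $n$ bits, and the constraint on the rows of $B$ is no restriction.

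### 1.1 The water-filling limit

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and define

$$\mathcal L^*(\Sigma)=\min\Big\{\frac1d\sum_{k=1}^d\frac{\lambda_k}{1+s_k}\ :\ s_k\ge0,\ \ \sum_ks_k=\frac n\alpha,\ \ s_k=0\text{ for }k>n\Big\}.\tag{1}$$

The minimizer has the water-filling form $s_k^*=(\sqrt{\lambda_k}/\ell^*-1)_+$ for $k\le n$, where the level $\ell^*$ is set by the constraint.

Shevchenko et al. (2023) proved that $\mathcal L^*$ is a lower bound when $\Sigma=I$, and that gradient methods attain it when also $n\le d$. For general $\Sigma$, they observed experimentally that tied weights, $A\propto B^\top$, are optimal, and derived their bound from that observation. This leaves two questions.

**(Q1)** Can an untied autoencoder beat $\mathcal L^*$?

**(Q2)** Does gradient descent attain $\mathcal L^*$ when $\Sigma\neq I$ or $n>d$?

### 1.2 Training with a least-squares decoder

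Let $\operatorname{rn}(\cdot)$ scale the rows of a matrix to unit length. We train a matrix $W$ with unit rows and set

$$B(W)=\operatorname{rn}(W\Gamma),\qquad \Gamma=\Sigma^{p/2},\qquad p\in\{0,1\}.$$

The choice $p=0$ trains $B$ itself. The choice $p=1$ trains in the coordinates of the raw data, so that the sign encoder is $\operatorname{sign}(Wx)$.

As in Shevchenko et al. (2023), the decoder is fitted by regression and the encoder takes projected gradient steps:

$$A_t=\arg\min_A\mathcal L(A,B(W_t)),\qquad W_{t+1}=\operatorname{rn}\Big(W_t-\tfrac{\eta d}2\,\nabla_W\mathcal L(A_t,B(W_t))\Big).\tag{2}$$

We start from $W_0=\operatorname{rn}(\Xi_0)$, where $\Xi_0$ has independent $\mathcal N(0,1/d)$ entries. Write $B_t=B(W_t)$ and $\mathcal L_t=\mathcal L(A_t,B_t)$.

### 1.3 Contributions

- We express the loss through a *signal-to-noise matrix* and answer (Q1) in the negative, in every dimension. (Section 2)
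- We reduce (2) to a *renormalized iteration* for that matrix. For isotropic data this gives explicit dynamics, including at rates above one. (Sections 3.1–3.2)
- We answer (Q2) in the affirmative, without noise for block covariances and with small perturbations for general ones. The main step shows that the randomness of the initialization suffices to pass all saddles in dimension-free time. (Section 3.3)

## 2 Decomposition of the autoencoder loss

Han et al. (2022) split a classifier's MSE loss into the loss of the least-squares last layer and a deviation term. They then whiten the features by their within-class covariance, which reduces the first term to a function of a signal-to-noise ratio (SNR) matrix.

An autoencoder has no classes, but its code also splits into signal and noise. By the Hermite expansion, $\varphi(Bz)-Bz$ is uncorrelated with $z$ and has covariance

$$\Sigma_Q=g(BB^\top),$$

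with $g$ applied entrywise. This quantization noise takes the place of within-class variation.

**Theorem 1 (Decomposition; proof in Appendix A).** *Suppose $\Sigma_Q\succ0$. Put $\Sigma_T=BB^\top+\Sigma_Q$, $A_{\rm LS}=\Sigma^{1/2}B^\top\Sigma_T^{-1}$ and $\mathrm{SNR}=\Sigma_Q^{-1/2}B$. Then*

$$\mathcal L(A,B)=\tfrac1d\operatorname{tr}\big[\Sigma\,(I+\mathrm{SNR}^\top\mathrm{SNR})^{-1}\big]+\tfrac1d\operatorname{tr}\big[(A-A_{\rm LS})\Sigma_T(A-A_{\rm LS})^\top\big].$$

The *central path* is the set of pairs $(A_{\rm LS},B)$, and iteration (2) stays on it. The SNR matrix has rank at most $n$, and we show that $\|\mathrm{SNR}\|_F^2\le n/\alpha$. Neither constraint involves $\Sigma$, so together they give a bound for every source.

**Theorem 2 (Untied lower bound; proof in Appendix A).** *For all $n,d,\Sigma,A$ and all $B$ with unit rows, $\mathcal L(A,B)\ge\mathcal L^*(\Sigma)$.*

## 3 Dynamics on the central path

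From now on, $d\to\infty$ and $n/d\to r\in(0,\infty)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, and $p$ is either $0$ or $1$. The step size $\eta\in(0,\eta_0]$ is fixed, where $\eta_0>0$ depends only on $r,\alpha,\sigma_\pm$. We write "w.h.p." for "with probability tending to one." Such claims about step $t$ include that (2) is well defined up to that step.

**Theorem 3 (Gradient descent attains the limit; proof in Appendix E).** *Suppose the eigenvalues of $\Sigma$ belong to a fixed finite set $\{\sigma_1,\dots,\sigma_K\}$, with arbitrary multiplicities. For every $\varepsilon>0$ there is a $T$, independent of $d$, such that for each fixed $t\ge T$,*

$$\mathcal L^*(\Sigma)\le\mathcal L_t\le\mathcal L^*(\Sigma)+\varepsilon\qquad\text{w.h.p.}\tag{3}$$

**Theorem 4 (Arbitrary spectra; proof in Appendix F).** *For every $\varepsilon>0$ there are $m$ and $\rho_0>0$ with the following property. Fix $\rho\in(0,\rho_0]$. Before steps $0,m,2m,\dots$ of (2), replace $W$ by $\operatorname{rn}(W+\rho\,\Xi)$, where $\Xi$ is a fresh copy of $\Xi_0$. Then there is a $T$, independent of $d$, such that (3) holds for each fixed $t\ge T$.*

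Three assumptions delimit these results.

**(A1) Population loss on the central path.** Gradients are exact, and the decoder is refitted at every step.

**(A2) Order of limits.** We take $d\to\infty$ before $t\to\infty$, as do Kögler et al. (2024). We make no claim about $t\to\infty$ at fixed $d$.

**(A3) Block covariance in Theorem 3.** The number $K$ is arbitrary but fixed. We do not know whether the perturbations in Theorem 4 can be removed for continuous spectra.

### 3.1 Renormalized iteration

Write $\|M\|$ for the operator norm and $|M|=n^{-1/2}\|M\|_F$. Let $\mathbb S=\{V\in\mathbb R^{n\times d}:|V|=1\}$. For $V\neq0$, define

$$c=\frac1{\sqrt\alpha\,|V\Gamma|},\qquad X=cV\Gamma,\qquad R=(I+X^\top X)^{-1},\qquad F(V)=\tfrac1d\operatorname{tr}(\Sigma R).$$

Thus $X$ is an idealized SNR matrix with $\|X\|_F^2=n/\alpha$. Define also

$$P(X)=XR\Sigma R,\qquad \ell^2=\tfrac\alpha n\operatorname{tr}(P(X)X^\top),\qquad G(V)=c\,(P(X)-\ell^2X)\Gamma,\qquad e=|G(V)| .$$

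We call $\ell\ge0$ the *level*. Differentiation gives $G=-\frac d2\nabla F$, and $G$ is orthogonal to $V$. The *renormalized iteration* on $\mathbb S$ is

$$V_{t+1}=\Psi(V_t),\qquad \Psi(V)=\kappa\,(V+\eta G(V)),\qquad \kappa=(1+\eta^2e^2)^{-1/2},\qquad V_0=\Xi_0/|\Xi_0| .$$

In the setting of Theorem 4, a perturbation replaces $V$ by $(V+\rho\Xi)/|V+\rho\Xi|$.

**Proposition 1 (Renormalization; proof in Appendix C).** *For each fixed $t$, with or without perturbations, the quantities*

$$\|W_t-V_t\|,\quad \|B_t-\sqrt\alpha X_t\|,\quad\|\mathrm{SNR}_t-X_t\|,\quad \|A_t-\alpha^{-1/2}\Sigma^{1/2}R_tX_t^\top\|,\quad \mathcal L_t-F(V_t)$$

*tend to zero in probability.*

### 3.2 Dynamics of the SNR for isotropic data

When $\Sigma=I$, the singular vectors of $X_t$ are constant, and each singular value follows

$$\omega\ \mapsto\ \kappa_t\Big(\omega+\frac\eta\alpha\Big[\frac{\omega}{(1+\omega^2)^2}-\ell_t^2\,\omega\Big]\Big).\tag{4}$$

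The drift $\omega/(1+\omega^2)^2$ is, up to scaling, the one Han et al. (2022) found for Neural Collapse. Here too it equalizes the singular values.

**Proposition 2 (Convergence to a tight frame; proof in Appendix C).** *Let $\Sigma=I$ and $r\ne1$, and let $O$ be the polar factor of $\Xi_0$. There is a constant $C$ such that, for each fixed $t$, iteration (2) satisfies $\|W_t-\sqrt{\max(1,r)}\,O\|\le C\exp(-t/C)$ w.h.p.*

### 3.3 Dynamics of the SNR for correlated data

For general $\Sigma$, the singular vectors move, and $F$ has saddles at which the encoder represents the wrong eigendirections. Avoiding these saddles asymptotically is not enough, because Proposition 1 covers only a bounded number of steps.

Appendix B constructs a $\Psi$-invariant set $\mathcal K\subset\mathbb S$ that contains $V_0$ w.h.p. Within it, a plateau that starts at time $T$ almost never lasts longer than a constant multiple of $T+1$.

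**Proposition 3 (Escape without noise; proof in Appendix E).** *Assume (A3) and fix $\varepsilon>0$. There are $\delta,C_*>0$ such that, for every $T\geq0$ and $J=\lceil C_*(T+1)\rceil$, the set*

$$\mathfrak B_T=\Big\{V_0\in\mathcal K:\ F(V_T)\ge\mathcal L^*+\varepsilon,\ \ \sum_{t=T}^{T+J}e_t^2\le\delta\Big\}$$

*has uniform probability at most $\exp(-nd)$ on $\mathbb S$, for all large $d$.*

The proof is a counting argument. On a suboptimal plateau, a positive fraction of the $nd$ directions is unstable. We show that a trajectory which stays on the plateau can be located to exponential precision without recording its initial coordinates in those directions. Such trajectories therefore occupy very little volume.

**Corollary 1 (Learned features; proof in Appendix F).** *In Theorems 3 and 4, let $\omega_1\ge\dots\ge\omega_d$ be the singular values of $\mathrm{SNR}_t$, padded with zeros. For each fixed $t\ge T$, w.h.p.,*

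$$\frac1d\sum_k(\omega_k^2-s_k^*)^2\le C\varepsilon,\qquad \min_{\xi>0}\,|A_t-\xi B_t^\top|^2\le C\varepsilon ,$$

*where $C$ is independent of $\varepsilon$. Thus training produces both water-filling and weight tying.*

## 4 Related works

The closest work is Shevchenko et al. (2023). The model, the algorithm and the water-filling prediction are theirs, and inequality (5) below is the core of their isotropic lower bound. Their convergence theorems require $\Sigma=I$ and $r\le1$. Kögler et al. (2024) treat sparse Gaussian data with identity covariance and $r<1$. Both analyses of gradient descent rest on nearly constant singular vectors, and Proposition 2 is essentially theirs when $r<1$. That approach does not apply to correlated data. Refinetti and Goldt (2022) study the regime $r\to0$.

We take the central path and the SNR matrix from Han et al. (2022). Eliminating a linear layer by least squares goes back to Golub and Pereyra (1973), and the splitting of the code to Bussgang (1952).

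Randomly initialized gradient descent avoids strict saddles asymptotically (Lee et al., 2016), but can need exponential time (Du et al., 2017). Perturbations remove this obstacle (Jin et al., 2017), and Appendix F borrows the comparison of two perturbed runs from that work. The proof of Proposition 3 is inspired by volume estimates in hyperbolic dynamics (Bowen and Ruelle, 1975) and by three-interval growth arguments (Simon, 1983).

## 5 Conclusion

On the central path, the loss of a nonlinear autoencoder is a function of an SNR matrix of limited rank and energy. This identifies water-filling as the limit for all two-layer autoencoders with the activations considered here. Gradient descent approaches the limit in dimension-free time at every rate. Noiseless training for continuous spectra, and the best dependence of $T$ on $\varepsilon$, remain open.

# Appendix

## A Theorems 1 and 2

**Proof of Theorem 1.** The Hermite expansion gives $\mathbb E[\varphi(Bz)z^\top]=B$ and $\mathbb E[\varphi(Bz)\varphi(Bz)^\top]=\Sigma_T$. Hence

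$$d\,\mathcal L=\operatorname{tr}\Sigma-2\operatorname{tr}(AB\Sigma^{1/2})+\operatorname{tr}(A\Sigma_TA^\top).$$

Complete the square in $A$ and apply the Woodbury identity $I-B^\top\Sigma_T^{-1}B=(I+B^\top\Sigma_Q^{-1}B)^{-1}$. ∎

**Proof of Theorem 2.** Let $b_i$ be the rows of $B$, and let $a_i$ be the columns of any $\tilde A\in\mathbb R^{d\times n}$. The square matrix $\sum_i(a_i\otimes b_i^{\otimes l})(b_i^{\otimes(l+1)})^\top$ has rank at most $n$ and trace $\operatorname{tr}(\tilde AB)$. Its squared Frobenius norm, which equals $\sum_{i,j}\langle a_i,a_j\rangle\langle b_i,b_j\rangle^{2l+1}$, is therefore at least $\operatorname{tr}(\tilde AB)^2/n$. Summing over $l\ge1$ with weights $\hat\varphi_{2l+1}^2$ gives

$$\operatorname{tr}(\tilde A\Sigma_Q\tilde A^\top)\ge\frac\alpha n\operatorname{tr}(\tilde AB)^2.\tag{5}$$

For $\tau>0$, take $\tilde A=B^\top(\Sigma_Q+\tau I)^{-1}$ and $S=\tilde AB\succeq0$. The left side of (5) is at most $\operatorname{tr}S$, so $\operatorname{tr}S\le n/\alpha$. Also $\operatorname{rank}S\le n$.

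Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S$. Complete the square as above, with $\Sigma_Q+\tau I$ in place of $\Sigma_Q$, and use von Neumann's trace inequality:

$$\mathcal L(A,B)+\frac\tau d\|A\|_F^2\ \ge\ \frac1d\operatorname{tr}[\Sigma(I+S)^{-1}]\ \ge\ \frac1d\sum_k\frac{\lambda_k}{1+s_k}\ \ge\ \mathcal L^* .$$

Let $\tau\to0$. ∎

Taking $S=X^\top X$ in the last two inequalities shows that $F\ge\mathcal L^*$ as well.

## B Regularity of the renormalized iteration

Put $N=nd$. Constants $C$ may change from line to line and never depend on $d$ or on the parameters $\zeta,\delta,\rho,J$ below. Once $\eta_0$ has been chosen, they may depend on $\eta$. For a linear operator $\mathcal A$ on $\mathbb R^{n\times d}$, let $\|\mathcal A\|$ be its Euclidean operator norm and put $|\mathcal A|=N^{-1/2}\|\mathcal A\|_{\rm HS}$.

The derivative of $P$ is

$$P'(X)[Z]=ZR\Sigma R-XR(Z^\top X+X^\top Z)R\Sigma R-XR\Sigma R(Z^\top X+X^\top Z)R.\tag{6}$$

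It is symmetric because $P$ is a gradient. The matrices $R$, $XR$ and $XRX^\top$ have norm at most one, so $\|P(X)\|$ and $\|P'(X)\|$ are bounded uniformly in $X$. Consequently $c,\ell^2,G,\kappa$ are bounded and Lipschitz for $|\cdot|$ on $\{\frac12\le|V|\le2\}$. On this set, $c$ is also bounded below and $\ell^2\le\sigma_+$.

**Lemma 1.** *For $\eta_0$ small enough and $V,V'\in\mathbb S$:*

1. *$F(\Psi V)\le F(V)-\frac nd\eta\,e^2$ and $|\Psi V-V|\le e$.*
2. *$\frac12|V-V'|\le|\Psi V-\Psi V'|\le2|V-V'|$.*
3. *There are constants $\bar b,f_0>0$ such that $\ell\ge1/C$ on*
$$\mathcal K=\{V\in\mathbb S:\ \|V\|\le\bar b,\ F(V)\le\tfrac1d\operatorname{tr}\Sigma-f_0\},$$
*and $\Psi$ maps $\mathcal K$ into $\mathcal K\cap\{\|V\|\le\bar b-\eta\}$. W.h.p., $\|V_0\|\le\bar b-\eta$ and $F(V_0)\le\frac1d\operatorname{tr}\Sigma-2f_0$.*

*Proof.* Scale invariance gives $F(\Psi V)=F(V+\eta G)\le F(V)-\frac{2n}d\eta e^2(1-C\eta)$. The map $\Psi V-V=(\kappa-1)V+\kappa\eta G$ has size at most $2\eta e$ and is $C\eta$-Lipschitz. This proves 1 and 2.

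For 3, let $s_k$ be the eigenvalues of $X^\top X$, so $\sum s_k=n/\alpha$. The quantity $\operatorname{tr}\Sigma-dF$ lies between $\sigma_-$ and $\sigma_+$ times $\sum s_k/(1+s_k)$. W.h.p. $\|V_0\|\le2+\sqrt r$, so the initial $s_k$ are bounded, and this yields $f_0$.

Whenever $F\le\frac1d\operatorname{tr}\Sigma-f_0$, Cauchy–Schwarz gives

$$\ell^2\ge\frac{\alpha\sigma_-}n\sum_k\frac{s_k}{(1+s_k)^2}\ge\frac{\alpha^2\sigma_-}{n^2}\Big(\sum_k\frac{s_k}{1+s_k}\Big)^2\ge\frac1C .$$

Since $\Psi V=\kappa\big(V(I-\eta c^2\ell^2\Gamma^2)+\eta cP\Gamma\big)$, we get $\|\Psi V\|\le(1-\eta/C)\|V\|+C\eta$. Take $\bar b$ large. ∎

Treat $\theta=(c,\ell^2,\kappa)$ as a free parameter, and write $\Psi_\theta(V)=\kappa\big(V+\eta c(P(cV\Gamma)-\ell^2cV\Gamma)\Gamma\big)$. This map is Lipschitz in $\theta$. Its derivative in $V$ is $\kappa\mathcal J$, where

$$\mathcal J(X,\Sigma,c,\ell)[Z]=Z+\eta c^2\big(P'(X)[Z\Gamma]-\ell^2Z\Gamma\big)\Gamma .$$

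The operator $\mathcal J$ is symmetric, and we choose $\eta_0$ so that $\|\mathcal J-I\|\le\frac12$. We write $\mathcal J(V)$ when all arguments are those belonging to $V$.

By (6), $\mathcal J$ is a fixed finite sum of maps $Z\mapsto MZM'$ and $Z\mapsto MZ^\top M'$. Each has operator norm at most $\|M\|\|M'\|$ and Hilbert–Schmidt norm $\|M\|_F\|M'\|_F$. Changing one factor at a time gives the following bounds when $\|X\|,\|\tilde X\|\le C$ and both covariances have spectrum in $[\sigma_-,\sigma_+]$:

$$\begin{aligned}\|\mathcal J-\tilde{\mathcal J}\|&\le C\big(\|X-\tilde X\|+|c-\tilde c|+|\ell-\tilde\ell|\big)\quad\text{if }\Sigma=\tilde\Sigma,\\ |\mathcal J-\tilde{\mathcal J}|&\le CD,\qquad |(\mathcal J-\tilde{\mathcal J})Z|\le CD\,\|Z\|.\end{aligned}\tag{7}$$

Here $D=|X-\tilde X|+|\Sigma-\tilde\Sigma|+|c-\tilde c|+|\ell-\tilde\ell|$. In the same way, $\Psi$ is Lipschitz for $\|\cdot\|$ on $\mathcal K$.

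## C Propositions 1 and 2

**Proof of Proposition 1.** Suppose a random $n\times n$ matrix $M$ is bounded in norm w.h.p., and its law is invariant under orthogonal conjugation. Then

$$\max_{i,k}\big|M_{ik}-\mathbf 1_{i=k}\operatorname{tr}M/n\big|\to0\quad\text{in probability}.\tag{8}$$

Indeed, for fixed $M$, each entry of $OMO^\top$ is a $2\|M\|$-Lipschitz function of $O\in SO(n)$ with the stated mean. Concentration of Haar measure and a union bound give (8).

The renormalized iteration commutes with left multiplication by orthogonal matrices, and the Gaussian inputs are invariant under it. Also, $\|V_t\|$ is bounded w.h.p. for fixed $t$. So (8) applies to $YY'^\top$ whenever $Y,Y'$ are among $V_t$, $X_t$, $P(X_t)$, $V_t+\eta G(V_t)$ and $V_t+\rho\Xi$.

Write $\approx$ when a difference tends to zero in operator norm, in probability. Such a difference also tends to zero uniformly over entries. By (8), $W_0\approx V_0$, and a perturbation preserves $W\approx V$.

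Assume $W\approx V$. By (8), the row norms of $W\Gamma$ are uniformly close to $|V\Gamma|$, so $B\approx\sqrt\alpha X$. Hence the largest absolute off-diagonal entry $\chi$ of $\Theta=BB^\top$ tends to zero.

For $|s|\le\frac12$ we have $|g(s)|\le C|s|^3$ and $|g'(s)|\le Cs^2$. The absolute row sums of $\Sigma_Q-\alpha I$ are therefore at most $C\chi\|\Theta\|^2$. It follows that

$$\Sigma_Q\approx\alpha I,\qquad \mathrm{SNR}\approx X,\qquad A\approx\alpha^{-1/2}\Sigma^{1/2}RX^\top,\qquad \mathcal L-F(V)\to0 .$$

The diagonal of $\Sigma_Q$ equals $\alpha$ for every $W$, so we hold it fixed when differentiating. Then $-\frac d2\nabla_B\mathcal L$ equals

$$Y=A^\top\Sigma^{1/2}-A^\top AB-HB,$$

where $H$ has zero diagonal and $H_{ik}=(A^\top A)_{ik}\,g'(\Theta_{ik})$ otherwise. By Cauchy–Schwarz, the absolute row sums of $H$ are at most $C\chi\|A\|^2\|\Theta\|\to0$. Thus $Y\approx\alpha^{-1/2}P(X)$, and (8) gives $\operatorname{Diag}(YB^\top)\approx(\ell^2/\alpha)I$.

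The chain rule through row normalization now gives

$$-\tfrac d2\nabla_W\mathcal L=\operatorname{Diag}(W\Gamma^2W^\top)^{-1/2}\big(Y-\operatorname{Diag}(YB^\top)B\big)\Gamma\approx G(V).$$

One more use of (8) shows that the next iterate of (2) is $\approx\Psi(V)$. Induction on $t$ finishes the proof. ∎

**Proof of Proposition 2.** Write (4) as $\omega\mapsto\kappa_t\,\omega\,\pi_t(\omega)$. For small $\eta_0$ this map is increasing, while $\pi_t$ is decreasing with values in $[\frac12,\frac32]$. So the ratio $q_t=\omega_{\max}/\omega_{\min}$ of the $\min(n,d)$ singular values does not increase.

Since $r\ne1$, $q_0\le C$ w.h.p. The sum of the squared singular values is fixed, so they all stay in a compact subinterval of $(0,\infty)$. There, $d\log\pi_t/d\log\omega\le-1/C$, and hence $\log q_{t+1}\le(1-1/C)\log q_t$. The singular vectors are those of $\Xi_0$ and $|V_t|=1$, so Proposition 1 gives the claim. ∎

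## D Points with small gradient

Let $V\in\mathcal K$. Take a singular value decomposition $X=\sum_i\omega_iu_iv_i^\top$, in decreasing order, and put $y_i=\ell(1+\omega_i^2)$. Then

$$u_i^\top(P-\ell^2X)=\frac{\omega_i}{1+\omega_i^2}\,v_i^\top(\Sigma-y_i^2I)R .$$

Since $\|R^{-1}\|\le C$ on $\mathcal K$,

$$\sum_i\omega_i^2\,\|(\Sigma-y_i^2I)v_i\|_2^2\le Cn\,e^2.\tag{9}$$

**Definition 1 (Rest pair).** A pair $(X^\circ,\Sigma^\circ)$ is a *rest pair at level $\ell$* if, for some orthonormal bases $(u_i)_{i\le n}$ and $(v_k)_{k\le d}$ and some $q\le\min(n,d)$,

$$\Sigma^\circ=\sum_k\lambda_k^\circ v_kv_k^\top,\qquad X^\circ=\sum_{i\le q}\omega_i^\circ u_iv_i^\top,\qquad \ell\,(1+\omega_i^{\circ2})=\sqrt{\lambda_i^\circ}\quad(i\le q).$$

**Lemma 2 (Nearby rest pair).** *Let $V\in\mathcal K$ and $\zeta\in(0,1)$. There is a rest pair at level $\ell(V)$, with $\operatorname{spec}\Sigma^\circ\subset\operatorname{spec}\Sigma$, such that*

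$$X-X^\circ=E+E',\qquad\|E\|\le\zeta,\qquad|E'|+|\Sigma-\Sigma^\circ|\le Ce/\zeta^2 .$$

*Moreover, $\mathcal J^\circ=\mathcal J(X^\circ,\Sigma^\circ,c(V),\ell(V))$ satisfies*

$$\mathcal J(V)-\mathcal J^\circ=\mathcal E+\mathcal E',\qquad\|\mathcal E\|\le C\zeta,\qquad|\mathcal E'|\le Ce/\zeta^2.\tag{10}$$

*Proof.* Let $E$ collect the terms of $X$ with $\omega_i\le\zeta$. Extend the remaining vectors $v_1,\dots,v_q$ to a basis, using eigenvectors of the compression of $\Sigma$ to their orthogonal complement. Let $\Sigma'$ be diagonal in this basis, with entries $\lambda_i'=y_i^2$ for $i\le q$ and the eigenvalues of the compression otherwise. By (9),

$$\|\Sigma-\Sigma'\|_F^2\le2\sum_{i\le q}\|(\Sigma-y_i^2I)v_i\|_2^2\le Cne^2/\zeta^2 .$$

Let $\lambda_k^\circ$ be an eigenvalue of $\Sigma$ nearest to $\lambda'_k$. Then $|\lambda_k^\circ-\lambda_k'|\le\|(\Sigma-\Sigma')v_k\|_2$, which bounds $|\Sigma-\Sigma^\circ|$.

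For $i\le q$, put $\omega_i^{\circ2}=(\sqrt{\lambda_i^\circ}/\ell-1)_+$. Then

$$|\omega_i-\omega_i^\circ|\le|\omega_i^2-\omega_i^{\circ2}|/\zeta\le C|\lambda_i'-\lambda_i^\circ|/\zeta,$$

which bounds $|E'|$. Drop any terms with $\omega_i^\circ=0$ and relabel. Finally, (10) follows from (7) by passing through $X-E$. ∎

**Lemma 3 (Finitely many eigenvalues).** *Under (A3), there are continuous functions $\Lambda_1,\dots,\Lambda_Q$, independent of $d$, such that $\operatorname{spec}\mathcal J^\circ\subset\{\Lambda_a(c,\ell):a\le Q\}$.*

*Proof.* By (6), $\mathcal J^\circ$ preserves $\operatorname{span}\{u_iv_k^\top,u_kv_i^\top\}$ when $i,k\le q$. For all other $(i,k)$, it preserves the line through $u_iv_k^\top$. Each block is determined by $(c,\ell)$, by which of $i,k$ are at most $q$, and by at most two elements of $\{\sigma_a\}$. Through the formula $\omega^{\circ2}=(\sqrt{\sigma_a}/\ell-1)_+$, its entries are continuous in $(c,\ell)$. There are finitely many types of block. ∎

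**Lemma 4 (Many unstable directions).** *For every $\varepsilon>0$ there are $\beta,\gamma_0,\zeta_0>0$ with the following property. If $V\in\mathcal K$, $F(V)\ge\mathcal L^*+\varepsilon$, $\zeta\le\zeta_0$ and $e\le\zeta^3$, then at least $2\beta N$ eigenvalues of $\mathcal J^\circ$ are at least $1+3\gamma_0$. Assumption (A3) is not needed.*

*Proof.* The function $\psi(\lambda)=(\sqrt\lambda-\ell)_+^2$ is nondecreasing and 1-Lipschitz, and

$$\min_{s\ge0}\Big[\frac\lambda{1+s}+\ell^2s\Big]=\lambda-\psi(\lambda).$$

Let $\mathcal T$ index the $\min(n,d)$ largest $\lambda_k^\circ$. By (1) and Definition 1,

$$d\mathcal L^*(\Sigma^\circ)+\frac{\ell^2n}\alpha\ge\operatorname{tr}\Sigma^\circ-\sum_{k\in\mathcal T}\psi(\lambda_k^\circ),\qquad \operatorname{tr}(\Sigma^\circ R^\circ)+\ell^2\|X^\circ\|_F^2=\operatorname{tr}\Sigma^\circ-\sum_{i\le q}\psi(\lambda_i^\circ).$$

Lemma 2 gives $|X-X^\circ|+|\Sigma-\Sigma^\circ|\le C\zeta$. By the Hoffman–Wielandt inequality, $|\mathcal L^*(\Sigma)-\mathcal L^*(\Sigma^\circ)|\le C\zeta$ too. Subtracting the two relations, we get for small $\zeta_0$

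$$\sum_{k\in\mathcal T}\psi(\lambda_k^\circ)-\sum_{i\le q}\psi(\lambda_i^\circ)\ge(\varepsilon-C\zeta)d\ge\varepsilon d/2 .$$

Set $\omega_i^\circ=0$ for $q<i\le n$, and $y_i^\circ=\ell(1+\omega_i^{\circ2})$. Note that $\psi(y_i^{\circ2})=0$ for $i>q$. Cancel the indices in $\mathcal T\cap[q]$, and choose an injection $k\mapsto i(k)$ from $\mathcal T\setminus[q]$ into $[n]\setminus(\mathcal T\cap[q])$. Since $\psi\ge0$,

$$\sum_{k\in\mathcal T\setminus[q]}\big[\psi(\lambda_k^\circ)-\psi(y_{i(k)}^{\circ2})\big]\ge\varepsilon d/2 .$$

Each term is at most $\sigma_+$. So at least $\varepsilon d/(4\sigma_+)$ of these indices satisfy $\lambda_k^\circ-y_{i(k)}^{\circ2}\ge\varepsilon/4$. If $k,k'$ are two of them and $\lambda_k^\circ\ge\lambda_{k'}^\circ$, then also $\lambda_k^\circ-y_{i(k')}^{\circ2}\ge\varepsilon/4$.

This gives at least $\frac12(\varepsilon d/4\sigma_+)^2$ pairs $(i,k)$ with $k>q$ and $\lambda_k^\circ-y_i^{\circ2}\ge\varepsilon/4$. For $k>q$, formula (6) shows that $u_iv_k^\top$ is an eigenvector of $\mathcal J^\circ$ with eigenvalue

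$$1+\eta c^2(\lambda_k^\circ)^p\,\frac{\lambda_k^\circ-y_i^{\circ2}}{1+\omega_i^{\circ2}} .$$

For the pairs just found, this is at least $1+\varepsilon/C$. ∎

**Lemma 5 (The level cannot drift).** *Assume (A3). For every $\xi>0$ there is $\delta>0$ with the following property. If a trajectory of $\Psi$ in $\mathcal K$ has $\sum_{j\in I}e_j^2\le\delta$ on a finite time interval $I$ of any length, then $\ell_j$ and $c_j$ vary by at most $\xi$ on $I$.*

*Proof.* Fix a small $\tau>0$. Call an index $i\le\min(n,d)$ *good* if, throughout $I$,

$$\omega_i\|(\Sigma-y_i^2I)v_i\|_2\le\tau^2\qquad\text{and}\qquad|\omega_i(j+1)-\omega_i(j)|\le\tau .$$

Mirsky's inequality gives $\sum_i(\omega_i(j+1)-\omega_i(j))^2\le\|X_{j+1}-X_j\|_F^2\le Cne_j^2$. With (9), this shows that at most $Cn\delta/\tau^4$ indices are bad. Choose $\delta$ so that this is at most $\tau n$, and so that $|\ell_{j+1}-\ell_j|\le\tau$.

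At each time, a good index has either $\omega_i\le\tau$ or $\|(\Sigma-y_i^2I)v_i\|_2\le\tau$. Hence, for some $\tau'=C\tau$, the number $y_i(j)$ is within $\tau'$ of $\{\ell_j,\sqrt{\sigma_1},\dots,\sqrt{\sigma_K}\}$ and moves by at most $\tau'$ per step. Take $\tau$ so small that the $\sqrt{\sigma_a}$ are more than $3\tau'$ apart.

Let $\bar\ell=\ell_{j'}$ be the largest level on $I$. If $y_i$ ever exceeds $\bar\ell+4\tau'$, it is within $\tau'$ of some $\sqrt{\sigma_a}>\bar\ell+3\tau'$. It cannot leave that neighborhood in either direction of time. So each good index satisfies one of the following throughout $I$:

- $y_i(j)$ is within $\tau'$ of a single $\sqrt{\sigma_a}$;
- $\ell_j\le y_i(j)\le\bar\ell+4\tau'$.

In both cases, $y_i(j')-\bar\ell\le y_i(j)-\ell_j+4\tau'$. Sum over $i$, noting that the bad indices contribute $O(\tau n)$, and use the identity $\sum_i(y_i-\ell)=\ell n/\alpha$. This gives $\bar\ell-\ell_j\le C\tau$.

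The two cases now show that $y_i$, and hence $\omega_i^2=y_i/\ell-1$, varies by at most $C\tau$ for good $i$. Finally,

$$c^2=|X\Gamma^{-1}|^2=\frac1n\sum_i\omega_i^2\,v_i^\top\Sigma^{-p}v_i=\frac1n\sum_{i\text{ good}}\omega_i^2y_i^{-2p}+O(\tau),$$

so $c$ also varies by at most $C\tau$. ∎

## E Proposition 3 and Theorem 3

**Lemma 6 (Slow paths are few).** *For all $\zeta\in(0,1)$ and $h>0$, there are $\delta,C_0>0$ such that the following holds for every $J$. The sequences $(V_0,\dots,V_J)$ with $\|V_j\|\le\bar b$ and $\sum_j|V_{j+1}-V_j|^2\le\delta$ can be partitioned into at most $\exp((C_0+hJ)N)$ classes, within each of which $\max_j\|V_j-V_j'\|\le\zeta$.*

*Proof.* By the volume bound, the ball $\{\|V\|\le\bar b\}$ has a $\zeta/8$-net in operator norm of size at most $\exp(C_0N)$. At times divisible by $L=\lceil2C_0/h\rceil$, record a nearest net point.

At any other time, the displacement $Z$ since the last such time has $|Z|^2\le L\delta$. So at most $k=\lfloor64L\delta n/\zeta^2\rfloor$ of its singular values exceed $\zeta/8$. Matrices of rank at most $k$ and norm at most $2\bar b$ have a $\zeta/8$-net of size at most $(C/\zeta)^{k(n+d)}$, obtained from nets for their two factors. For small $\delta$, this is at most $\exp(hN/2)$. Record a net point nearest to the rank-$k$ truncation of $Z$.

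The records determine each $V_j$ within $3\zeta/8$. Their number is at most $\exp\big(C_0N(1+J/L)+hNJ/2\big)$. ∎

**Proof of Proposition 3.** Take $\beta,\gamma_0$ from Lemma 4 and $Q$ from Lemma 3. Put

$$\gamma=\frac{\gamma_0}{5Q},\qquad h=\frac\beta2\log(1+\gamma_0),\qquad\rho=(1+\gamma_0)^{-J}.$$

We choose $\zeta\le\zeta_0$ small in terms of $\gamma$, and then $\delta\le\zeta^6$ small in terms of $\zeta,\beta,\gamma,h$. Neither choice depends on $T$, $J$ or $d$. In Steps 1–3, the index $j=0,\dots,J$ denotes time $T+j$.

*Step 1: classes and a spectral gap.* By Lemma 1, Lemma 6 applies to the trajectories from $\mathfrak B_T$. Fix a class and a representative trajectory $(\bar V_j)$ in it. Let $\bar e_j$, $\mathcal J_j$ and $\mathcal J_j^\circ$ belong to $\bar V_j$.

Some $\nu\in[1+\gamma_0,1+2\gamma_0]$ is at distance at least $2\gamma$ from all $Q$ numbers $\Lambda_a(\bar c_0,\bar\ell_0)$. The $\Lambda_a$ are uniformly continuous on the compact range of $(c,\ell)$. For small $\delta$, Lemmas 3 and 5 therefore give

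$$\operatorname{dist}(\nu,\operatorname{spec}\mathcal J_j^\circ)\ge\gamma\qquad(0\le j\le J).\tag{11}$$

By Lemma 4, the eigenvectors of $\mathcal J_0^\circ$ with eigenvalue at least $1+3\gamma_0$ span a space $\mathcal U$ of dimension at least $2\beta N$. In particular $\nu\le\frac32$.

By (7), $|\mathcal J_{j+1}-\mathcal J_j|\le C\bar e_j$. So for $j<J$, both $\mathcal J_j-\mathcal J_j^\circ$ and $\mathcal J_{j+1}\mathcal J_j-(\mathcal J_j^\circ)^2$ split as in (10). Let $\mathcal N_j$ be the span of the right singular vectors of the two $\mathcal E'$ parts whose singular values exceed $\zeta$, and let $\Pi_j$ be the projection onto it. For small $\delta$,

$$\sum_j\dim\mathcal N_j\le C\zeta^{-6}N\sum_j\bar e_j^2\le\beta N .\tag{12}$$

For every $Z$,

$$|(\mathcal J_j-\mathcal J_j^\circ)Z|+|(\mathcal J_{j+1}\mathcal J_j-(\mathcal J_j^\circ)^2)Z|\le C\zeta|Z|+C|\Pi_jZ|.\tag{13}$$

*Step 2: cells.* Subdivide the class into cells by recording each of the following to within $\rho$:

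- the projection of $V_0$ onto $\mathcal U^\perp$;
- the projections $\Pi_jV_j$;
- the scalars $\theta(V_j)$.

A $k$-dimensional unit ball splits into at most $(5/\rho)^k$ sets of diameter at most $\rho$. By (12), the class has at most

$$(5/\rho)^{(1-\beta)N}(C/\rho)^{3(J+1)}\tag{14}$$

cells.

*Step 3: cells are small.* Take two trajectories in one cell, and put $\Delta_j=V_j-V_j'$. With $\theta=\theta(V_j)$,

$$\Delta_{j+1}=\Psi_\theta(V_j)-\Psi_\theta(V_j')+O(\rho),$$

where errors are measured in $|\cdot|$. The segment from $V_j'$ to $V_j$ is within $\zeta$ of $\bar V_j$ in operator norm. Also, $\theta$ is within $C\zeta$ of $\theta(\bar V_j)$, and $1-\kappa\le\zeta$. Integrating the derivative along the segment and using (7) gives $\Delta_{j+1}=\mathcal J_j\Delta_j+O(\zeta|\Delta_j|+\rho)$.

Since $|\Pi_j\Delta_j|\le\rho$, inequality (13) yields

$$\Delta_{j+1}=\mathcal J_j^\circ\Delta_j+O(\zeta|\Delta_j|+\rho),\qquad\Delta_{j+2}=(\mathcal J_j^\circ)^2\Delta_j+O(\zeta|\Delta_j|+\rho).$$

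The operator $\mathcal J_j^\circ$ is symmetric and positive. By (11), for $j\le J-2$,

$$\begin{aligned}\nu^{-4}|\Delta_{j+2}|^2-2\nu^{-2}|\Delta_{j+1}|^2+|\Delta_j|^2&\ge\big|\big(\nu^{-2}(\mathcal J_j^\circ)^2-I\big)\Delta_j\big|^2-C\big(\zeta|\Delta_j|^2+\rho|\Delta_j|+\rho^2\big)\\&\ge(\gamma^2/4-C\zeta)|\Delta_j|^2-C\rho|\Delta_j|-C\rho^2\\&\ge-C_\varepsilon\rho^2 .\end{aligned}$$

The last line holds once $C\zeta\le\gamma^2/8$. Constants $C_\varepsilon$ may depend on $\varepsilon$, but not on $T$, $J$ or $d$.

At the first step, the component of $\Delta_0$ in $\mathcal U^\perp$ has size at most $\rho$. Thus $|\mathcal J_0^\circ\Delta_0|^2\ge(\nu+\gamma_0)^2(|\Delta_0|^2-\rho^2)$, and for small $\zeta$,

$$\nu^{-2}|\Delta_1|^2-|\Delta_0|^2\ge\tfrac{\gamma_0}2|\Delta_0|^2-C_\varepsilon\rho^2 .$$

Put $a_j=\nu^{-2j}|\Delta_j|^2$. We have shown that

$$a_1-a_0\ge\tfrac{\gamma_0}2a_0-C_\varepsilon\rho^2,\qquad a_{j+2}-2a_{j+1}+a_j\ge-C_\varepsilon\rho^2\nu^{-2j}.$$

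Summing gives $a_J-a_{J-1}\ge\frac{\gamma_0}2a_0-C_\varepsilon\rho^2$. But $a_J\le4\nu^{-2J}\le4\rho^2$, since both trajectories lie on $\mathbb S$. Hence $|\Delta_0|\le C_\varepsilon\rho$.

*Step 4: volume.* Return to the original time index. Within a cell, the points $V_T$ form a set of diameter at most $C_\varepsilon\rho$. By Lemma 1, the initializations form a set of diameter at most $2^TC_\varepsilon\rho$.

A subset of the unit sphere in $\mathbb R^N$ with diameter $s$ lies in a cap of probability at most $s^{N-1}$. Multiplying by (14) and by the number of classes gives

$$\frac1N\log\mathbb P(\mathfrak B_T)\le C_\varepsilon+T\log2+hJ-\beta J\log(1+\gamma_0)+o(1)=C_\varepsilon+T\log2-hJ+o(1).$$

For $C_*$ large enough, this is eventually at most $-1$. ∎

**Proof of Theorem 3.** Apply Proposition 3 with $\varepsilon/2$. Define $T_0=0$ and $T_{k+1}=T_k+\lceil C_*(T_k+1)\rceil+1$, and fix an integer $k_*>2\sigma_+/(r\eta\delta)$.

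The point $V_0$ is uniform on $\mathbb S$. So w.h.p. it lies in $\mathcal K$ and outside $\mathfrak B_{T_k}$ for every $k<k_*$. On this event, Lemma 1 shows that each stage $[T_k,T_{k+1}]$ starting with $F\ge\mathcal L^*+\varepsilon/2$ lowers $F$ by at least $r\eta\delta/2$.

Since $0\le F\le\sigma_+$ and $F$ never increases, $F(V_t)<\mathcal L^*+\varepsilon/2$ for all $t\ge T_{k_*}$. Proposition 1 gives the upper bound in (3), and Theorem 2 gives the lower bound. ∎

## F Theorem 4 and Corollary 1

**Proof of Theorem 4.** We may assume $\varepsilon\le f_0/2$. By Proposition 1, and after rescaling $\varepsilon$, it suffices to reach $F\le\mathcal L^*+2\varepsilon$.

Consider a block of $m$ steps that starts at a deterministic $V\in\mathbb S$ with

$$\|V\|\le\bar b-\eta,\qquad F(V)\le\tfrac1d\operatorname{tr}\Sigma-\tfrac54f_0 .\tag{15}$$

All estimates below are uniform over such $V$. Let $Y_0=(V+\rho\Xi)/|V+\rho\Xi|$ and $Y_j=\Psi^j(Y_0)$. W.h.p., $\|\Xi\|\le C$. In probability, $|\Xi|\to1$, and the inner products of $\Xi$ with $V$ and $G(V)$, divided by $n$, tend to zero. Thus, for small $\rho$, w.h.p.

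$$Y_0\in\mathcal K,\qquad \|Y_0-V\|\le C\rho,\qquad F(Y_0)\le F(V)+C_1\rho^2 .\tag{16}$$

Suppose $F(V)\ge\mathcal L^*+\varepsilon$. Say that the block *fails* if $F(Y_m)>F(V)-\rho^2$. By (16) and Lemma 1, failure implies $\sum_{j<m}e(Y_j)^2\le C\rho^2$, and hence

$$e(V)\le C\rho,\qquad|Y_j-V|\le C\rho\sqrt m\quad(j\le m).\tag{17}$$

Fix $\zeta$ small in terms of $\varepsilon$, and then take $\rho$ small. By Lemma 4, (10) and the Hoffman–Wielandt inequality, at least $\beta N$ eigenvalues of $\mathcal J=\mathcal J(V)$ are at least $1+\gamma_0$.

Run the block twice from $V$, with independent $\Xi$ and $\Xi'$, and suppose both runs fail. Put $\Delta_j=Y_j-Y_j'$. Since $\Psi$ is Lipschitz in operator norm on $\mathcal K$, we have $\|\Delta_j\|\le C_m\rho$.

The scalars $\theta(Y_j)$ are $C_m$-Lipschitz functions of $\Xi$ for $|\cdot|$ on $\{|\Xi|\le2\}$. Gaussian concentration therefore gives $\theta(Y_j)-\theta(Y_j')\to0$ in probability. The last bound in (7), together with (17), now yields

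$$|\Delta_{j+1}-\mathcal J\Delta_j|\le C_m\rho^2+o_{\mathbb P}(1).$$

Moreover, $\Delta_0=\rho(1+\rho^2)^{-1/2}(\Xi-\Xi')+o_{\mathbb P}(1)$, and

$$|\mathcal J^m(\Xi-\Xi')|^2=\tfrac2N\operatorname{tr}\mathcal J^{2m}+o_{\mathbb P}(1)\ge2\beta(1+\gamma_0)^{2m}-o_{\mathbb P}(1).$$

Combining these estimates with (17) gives

$$\rho\sqrt\beta\,(1+\gamma_0)^m-C_m\rho^2-o_{\mathbb P}(1)\le|\Delta_m|\le C\rho\sqrt m .$$

Choose $m$ large and then $\rho_0$ small, so that this has probability tending to zero. The probability that both runs fail is the square of the failure probability. Hence the failure probability tends to zero.

Now condition on the start of each of finitely many blocks. W.h.p., every block starting at or above $\mathcal L^*+\varepsilon$ lowers $F$ by $\rho^2$, and no block raises $F$ by more than $C_1\rho^2$ at any of its steps.

Take $2C_1\rho_0^2\le\varepsilon$. At the start of each block, $F\le\max\{F(V_0),\mathcal L^*+\frac32\varepsilon\}\le F(V_0)+\frac34f_0$, so Lemma 1 gives (15) inductively. After $\lceil\sigma_+/\rho^2\rceil+1$ blocks, $F\le\mathcal L^*+2\varepsilon$ holds w.h.p. at every fixed later time. ∎

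**Proof of Corollary 1.** The preceding proofs give $V_t\in\mathcal K$ and $F(V_t)\le\mathcal L^*+\varepsilon$ w.h.p. By Proposition 1, we may work with the singular values $\omega_k$ of $X_t$.

The vector $(\omega_k^2)$ is feasible in (1), with objective at most $F(V_t)$. Its entries are bounded. So are those of $s^*$, because $1+s_1^*\le\sqrt{\sigma_+/\sigma_-}\,(1+s_k^*)$ for every $k\le\min(n,d)$. Strong convexity of $s\mapsto\lambda/(1+s)$ on bounded intervals gives the first claim.

By Lemma 1 and $F\ge\mathcal L^*$, we have $e_t^2\le C\varepsilon$. Since

$$(\Sigma^{1/2}R-\ell I)X^\top u_i=\frac{\omega_i}{1+\omega_i^2}\,(\Sigma^{1/2}-y_iI)v_i,$$

inequality (9) gives $|\Sigma^{1/2}RX^\top-\ell X^\top|^2\le C\varepsilon$. Proposition 1 turns this into the second claim, with $\xi=\ell/\alpha$. ∎
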